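# On the complexity of predicting the best-response algorithm in routing games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how hard it is to tell whether sequential best-response dynamics converges from a given initial profile in a splittable routing game over parallel links. We prove that this problem is PSPACE-hard with three links, one convex delay function, and players who differ only in their demands, which take three values. The number of players and the delay function are part of the input; the latter is a small piecewise cubic perturbation of the M/M/1 delay. Hardness persists when all numbers are written in unary, the unique Nash equilibrium is given and locally exponentially stable, and the non-convergent trajectories deviate from it by an inverse-polynomial amount in every round. The proof turns the order of play into a delay-line memory, which is amplified by the interaction of players of different sizes.

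**Keywords:** Best-response dynamics, routing games, Nash equilibrium, computational complexity

## 1. INTRODUCTION

Decentralized routing lets each source decide how to split its own traffic. On parallel links with convex delays, the resulting game has a unique Nash equilibrium [13]. When the number of links is fixed, this equilibrium can be approximated in polynomial time [4]. The sources, however, only react to one another, and one would like to know whether their reactions lead to it.

For sequential best responses, convergence was proved for two players on two links by Orda *et al.* [13], for linear delays on two links by Altman *et al.* [1], and for two players on any number of links by Mertzios [12]. With two links, a best response is a nonincreasing function of one scalar aggregate, which is the setting of the convergence results of [8]. Brun, Prabhu and Seregina [7] proposed a general test, based on the joint spectral radius of the Jacobians of the best-response maps. They applied it to two players and to linear delays, and conjectured that it always succeeds. For the continuous-time dynamics, Ghosh [10] recently constructed attracting periodic orbits on three and four parallel links, in a model that allows user-specific delays.

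The test of [7] suggests another question. Stability problems for general sets of matrices can be undecidable [5], but the Jacobians of a routing game are very special. Are they special enough for the outcome of the dynamics to be efficiently predictable?

Hardness results for game dynamics are known for succinctly described finite games and reaction functions [9, 11], and for replicator dynamics in matrix games [2]. These reductions write a machine into player-specific payoffs or reaction rules. On parallel links, all players face the same links and the same delays, and a player is described by one number. We know of no earlier hardness result for predicting the dynamics in this model.

**Contributions:** We show that sequential best responses on three parallel links can simulate any linearly space-bounded Turing machine, and that they converge to the equilibrium exactly when the machine accepts. The game depends only on the machine and the length of its input. The input itself is written in the initial profile. Deciding convergence from a given profile is therefore PSPACE-hard. In particular, the universal convergence that the conjecture of [7] would imply fails. Moreover, unless P = PSPACE, no polynomial-time test recognizes the convergent trajectories.

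The result has three restrictions. It concerns a given initial profile, rather than convergence from all profiles. The number of players grows. The delay function is arbitrarily $C^1$-close to the M/M/1 delay, but is not equal to it.

Section 2 defines the game and the decision problem. Section 3 builds the games and describes their linearization. Section 4 states and proves the main results. The technical lemmas are proved in the appendices.

## 2. PROBLEM STATEMENT

### 2.1 Notations

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced norm, and $e_1=(1,0,0)$. A sequence $f$ that vanishes at negative times has generating function $\hat f=\sum_n f(n)\zeta^n$ and norm $\|f\|_1=\sum_n\|f(n)\|$. Throughout,
$$z=1-\zeta,\qquad \mathbb D=\{z:|1-z|\le1\},\qquad \chi_\alpha=(1+\alpha z)^{-1}.$$
On $\mathbb D$ we have $\operatorname{Re}z\ge0$, so $|\chi_\alpha|\le(1+\alpha^2|z|^2)^{-1/2}$ for $\alpha\ge0$.

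We use the following inequality of Boyd and Doyle [6]. If $\hat f$ is a scalar rational function of degree $d$ without poles in $|\zeta|\le1$, then
$$\|f\|_1\le(2d+1)\max_{|\zeta|=1}|\hat f|.\tag{1}$$

The construction has an integer parameter $k$, always assumed sufficiently large. The constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $k$.

### 2.2 Non-cooperative routing game

There are $K$ players. Player $u$ splits a demand $\lambda_u$ into flows $x_{u,j}\ge0$. Link $j$ has capacity $r_j$, load $y_j=\sum_u x_{u,j}<r_j$ and latency
$$\ell_j(y_j)=\pi_j\phi(y_j/r_j),\qquad \pi_j>0.$$
Player $u$ minimizes $\sum_jx_{u,j}\ell_j(y_j)$. We make the same assumption as [7].

**Assumption 1.** *The function $\phi:[0,1)\to[0,\infty)$ is $C^2$, convex and strictly increasing, and tends to infinity at $1$.*

A strategy is a best response if and only if it uses only links of minimum marginal cost $\ell_j(y_j)+x_{u,j}\ell_j'(y_j)$. Best responses are unique, and so is the Nash equilibrium [13].

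### 2.3 Best-response dynamics

In each *round*, players $1,\dots,K$ best-respond in this order. Each individual move is a *step*.

An instance of **BR-Convergence** consists of rational demands, capacities and prices $\pi_j$, a function $\phi$, and a rational initial profile. The function satisfies Assumption 1, and $\phi(\rho)-1/(1-\rho)$ is piecewise cubic with listed rational breakpoints and coefficients. The question is whether the dynamics converges from that profile to the Nash equilibrium.

## 3. THE DELAY-LINE APPROACH

Fix a finite alphabet $\Sigma\ni0$ and a rule $F:\Sigma^2\to\Sigma$ with $F(0,\cdot)=F(\cdot,0)=0$. We shall make the players compute the recurrence
$$\sigma_j=F(\sigma_{j-m-1},\sigma_{j-m}),\qquad j>m,\tag{2}$$
from a *seed* $\sigma_0,\dots,\sigma_m$. We put $\sigma_j=0$ for $j<0$.

The principle is that of a delay-line memory. A disturbance created by one distinguished player travels along the order of play, is amplified, and comes back many rounds later as two echoes. A small ripple in the latency of link 1 makes that player's reaction to the echoes encode $F$. Convexity forces the ripple to be weak, so the amplification has to be strong. At the same time, the equilibrium has to remain stable.

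### 3.1 A family of games

Set
$$N=k^4,\quad L=k^5,\quad T=10L,\quad J=k^{17},\quad \Lambda=J^{11},\quad \Delta=J^{20},\quad \varepsilon=\Lambda^{-20}.$$
We make no attempt to optimize these exponents. Let $\gamma=(11+\sqrt{21})/10>1$, and let $\nu$ be the least integer with $\Gamma:=\gamma^\nu\ge\Lambda^3$. Thus $\nu=O(\log k)$ and $\Gamma=O(J^{33})$.

At the equilibrium, the three latencies will have slope $1$, and their second derivatives and values will be
$$\beta=\bigl(1,\ 4,\ (\Lambda-17)/2\bigr),\qquad \bar\ell=(2,\ 55/2,\ 33-7/\beta_3).$$
There are three types of players. For each we prescribe a marginal cost $\mu_u$ and the flows $\bar x_{u,j}=(\mu_u-\bar\ell_j)^+$, whose sum is the demand. We put $D_u=\operatorname{diag}(1+\beta_j\bar x_{u,j})$.

| type | $\mu_u$ | $\bar x_u$ | $D_u$ |
|---|---|---|---|
| small ($\mathsf S$) | 28 | $(26,\ 1/2,\ 0)$ | $(27,\ 3,\ 1)$ |
| medium ($\mathsf M$) | 33 | $(31,\ 11/2,\ 7/\beta_3)$ | $(32,\ 23,\ 8)$ |
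| large ($\mathsf L$) | 36 | $(34,\ 17/2,\ 3+7/\beta_3)$ | $(35,\ 35,\ 8+3\beta_3)$ |

A round consists of the following blocks, in this order:

1. $J$ small players;
2. $\nu$ *stages*, each made of $15N$ medium players followed by $14N$ small players;
3. $n_1$ medium players;
4. $n_3=N^2+n_2$ large players, the last of whom is called $b$;
5. $J$ small players.

The integers $0\le n_1,n_2\le L$ are chosen in Lemma 4. In any case $2J\le K\le3J$. Let $\bar y=\sum_u\bar x_u$. Let $\Gamma_u=\gamma^i$, where $i$ is the number of stages completed once player $u$ has moved.

A *ripple* is a $C^1$ piecewise quadratic function $h$ that vanishes near $0$ and outside $[-\Lambda^4,\Lambda^4]$, and satisfies
$$|h|\le1,\qquad |h'|\le1/40,\qquad \int_{-\infty}^0h=\int_0^\infty h=0.$$

**Lemma 1.** *For every ripple $h$ there are $r_j$, $\pi_j$ and a function $\phi$ satisfying Assumption 1 such that, for $|v|\le\Lambda^{-2}$,*
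$$\ell_j(\bar y_j+v)=\bar\ell_j+v+O(\Lambda v^2),\qquad \ell_j'(\bar y_j+v)=1+\beta_jv+\mathbf 1_{j=1}\,\varepsilon h(v/\varepsilon)+O(v^2).\tag{3}$$
*Moreover, $\phi(\rho)-1/(1-\rho)$ is piecewise cubic and has $C^1$ norm $O(J^{-9})$.*

PROOF. See Appendix A. □

By (3), the marginal cost of player $u$ at $\bar x$ equals $\mu_u$ on the links it uses and is larger on any other link. Hence $\bar x$ is the Nash equilibrium.

### 3.2 Structure of the linearized dynamics

Let $Z$ be the plane of zero-sum vectors in $\mathbb R^3$. Let $Z_u\subseteq Z$ consist of the vectors supported on the links used by $\bar x_u$, and let $\Pi_u$ be the orthogonal projection onto $Z_u$. Define $A_u=\Pi_uD_u$, acting on $Z$.

Write $\bar x_u+\varepsilon X_u(n)$ for the strategy of $u$ after its move in round $n$, and $\bar y+\varepsilon Y_u(n)$ for the loads at that moment. Linearizing the optimality conditions, and adding an input $w_u(n)\in Z_u$, gives
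$$X_u(n)=-A_uY_u(n)-w_u(n),\qquad Y_u(n)=Y_{u-1}(n)+X_u(n)-X_u(n-1),\tag{4}$$
where $Y_0(n)=Y_K(n-1)$. For $w=0$ this describes the Jacobians studied in [7], evaluated at $\bar x$.

Consider the vectors
$$\mathbf d=(1,-1,0),\quad \mathbf s=(1,1,-2),\quad \mathbf o=\mathbf s-\tfrac45\mathbf d,\quad \mathbf p=(1,2,-3),\quad \mathbf q=(-5,4,1).$$
Direct computation gives
$$A_{\mathsf S}\mathbf d=15\mathbf d,\quad A_{\mathsf S}\mathbf o=0,\qquad A_{\mathsf M}\mathbf p=14\mathbf p,\quad A_{\mathsf M}\mathbf q=28\mathbf q,\qquad A_{\mathsf L}\mathbf d=35\mathbf d,\quad A_{\mathsf L}\mathbf s=\Lambda\mathbf s,$$
together with $\mathbf d=-(\mathbf p+3\mathbf q)/14$ and $\mathbf o=(7\mathbf p+\mathbf q)/10$. For $w\in Z$ we write $w=\xi(w)\mathbf d+\eta(w)\mathbf s$.

Put $H_u=(I+zA_u)^{-1}$. Let $\Phi_{vu}=H_v\cdots H_u$ for $u\le v$, and $\Phi_{vu}=0$ for $u>v$. One stage contributes the matrix $G=H_{\mathsf S}^{14N}H_{\mathsf M}^{15N}$.

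The next lemma is the source of amplification. At one frequency, the two halves of a stage act as two oblique reflections whose product is hyperbolic.

**Lemma 2.** *On $\mathbb D$ we have $\|\Phi_{vu}\|\le C\Gamma_v/\Gamma_u$. If in addition $|z|\le1/L$, then $\|\Phi_{vu}\|\le C$. Writing $G^\nu\mathbf o=V_1\mathbf p+V_2\mathbf q$, we have $|V_1|,|V_2|\ge c\Gamma$ at $z_0=1-e^{-i\pi/(210N)}$.*

PROOF. In the basis $(\mathbf p,\mathbf q)$, we have $H_{\mathsf M}^n=\operatorname{diag}(\chi_{14}^n,\chi_{28}^n)$ and $H_{\mathsf S}^n=(I-P)+\chi_{15}^nP$, where
$$P=\frac1{20}\begin{pmatrix}-1&7\\-3&21\end{pmatrix}.\qquad\text{Put}\quad B=\frac1{10}\begin{pmatrix}11&7\\3&11\end{pmatrix}.$$
The entrywise absolute values of $I-P$ and $P$ add up to $B$. Hence $H_{\mathsf S}^n$ is dominated entrywise by $B$, and $H_{\mathsf M}^n$ by $I$. The matrices $H_{\mathsf L}^n$ are uniformly bounded. Since the Perron eigenvalue of $B$ is $\gamma$, the first bound follows.

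For the second bound, note that the stages contain at most $L$ players, each with $\|H_u\|\le1+C|z|$. Within each other block, all products are bounded.

At $z_0$ we have $\chi_\alpha^n=e^{-i\pi n\alpha/(210N)}+O(1/N)$ for $\alpha\le28$ and $n\le15N$. Therefore
$$G=(I-2P)\operatorname{diag}(-1,1)+O(1/N)=-B+O(1/N),$$
and $G^\nu=(-B)^\nu+O(\nu\Gamma/N)$. The coordinates of $\mathbf o$ are positive, so both coordinates of $B^\nu\mathbf o$ are at least $c\Gamma$. □

With zero data at negative times, (4) has a unique solution $Y_v=\sum_uW_{vu}*w_u$. Here $W_{vu}$ is the impulse response from $u$ to $v$, a sequence of maps $Z_u\to Z$. Define a scalar sequence $g$ by
$$\hat g=\frac{17\zeta}{6\Lambda}\,\chi_{35}^{N^2+n_2}\bigl(\chi_{14}^{n_1}V_1+9\chi_{28}^{n_1}V_2\bigr).\tag{5}$$

**Lemma 3.** *For all players $u$ and $v$:*

*(a) $\|W_{vu}\|_1\le CJ^2(\Lambda+\Gamma_v)$.*

*(b) If $u\ne b$, then $\|W_{vu}\|_1\le CJ^2(\Lambda+\Gamma/\Gamma_u)$.*

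*(c) The first coordinate of $W_{bb}(34\,\Pi_be_1)$ differs from $g$ by at most $CJ^2\Lambda$ in $\|\cdot\|_1$.*

PROOF. See Appendix B. □

The two terms of (5) are the two echoes.

**Lemma 4.** *One can compute, in time polynomial in $k$, integers $n_1,n_2\le L$ and $k^3\le m=O(k^3)$ such that*
$$|g(mT)|,\ |g((m+1)T)|\ge c\Lambda^2/L,\qquad \max_t|g(t)|\le C\Lambda^2,$$
*and such that $\sum|g(t)|\le1$ outside the two windows $mT+[-3L,3L]$ and $(m+1)T+[-3L,3L]$.*

PROOF. See Appendix C. □

We fix these integers, and let $g_0$ equal $g$ on the two windows and $0$ elsewhere.

### 3.3 Programming the latency

Symbol $\sigma_j$ will occupy the rounds $jT,\dots,(j+1)T-1$. In round $n$ it is represented by an amplitude $a(\sigma_j,n)$, which depends on $n$ only modulo $3T$. We set $a(0,n)=0$.

A *context* $\mathbf c$ consists of an integer $n$ and four symbols $\tau_{j-m-2},\dots,\tau_{j-m+1}$, where $j=\lfloor n/T\rfloor$. We identify contexts that differ by a time shift of $3T$, so there are $O(L)$ of them. The *reading* of a context is the following linear form in the amplitudes:
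$$R_{\mathbf c}=\sum_i g_0(i)\,a\bigl(\tau_{\lfloor (n-i)/T\rfloor},\,n-i\bigr).$$
Only the four given symbols occur in this sum. The *output* of the context is $(F(\tau_{j-m-1},\tau_{j-m}),\ n\bmod 3T)$. All outputs whose symbol is $0$ are identified and called zero.

**Lemma 5.** *One can compute, in time polynomial in $k$, amplitudes in $[-1,1]$ and a ripple $h$ with the following properties.*

*(a) Contexts with different outputs have readings at least $\Delta$ apart.*

*(b) If $|y-R_{\mathbf c}|\le\Delta/4$, then $h(y)$ is the amplitude of the output of $\mathbf c$. In particular, $h=0$ on $[-\Delta/4,\Delta/4]$.*

PROOF. See Appendix D. □

Let $\mathcal G_k$ be the game given by Lemma 1 for this ripple.

## 4. COMPLEXITY OF BEST-RESPONSE DYNAMICS

**Theorem 1.** *Fix $\Sigma$ and $F$ as in Section 3, and let $k$ be sufficiently large. The game $\mathcal G_k$ can be computed in time polynomial in $k$, and its equilibrium is locally exponentially stable. From any seed one can compute, in polynomial time, an initial profile such that the following holds, with rounds numbered from $(m+1)T$.*

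*(a) In every round $n$ with $\sigma_{\lfloor n/T\rfloor}\ne0$, the load of link 1 after the move of player $b$ differs from its equilibrium value by at least $K^{-200}$.*

*(b) If $\sigma_j=0$ for some $j\ge0$, the dynamics converges to the equilibrium.*

*All numerators and denominators in the game and in the profile are polynomially bounded in $k$.*

**Theorem 2.** *BR-Convergence is PSPACE-hard. This remains true with three links, three distinct demands and all numbers in unary. It also remains true when the equilibrium is given and locally exponentially stable, and when, in every negative instance, some load deviates from its equilibrium value by at least $K^{-200}$ at some step of every round.*

### 4.1 Simulating a recurrence

We prove Theorem 1. The computability of the game and the size of its data follow from the explicit constructions in the appendices.

Near $\bar x$, best responses have the same supports as $\bar x$. By the implicit function theorem, the round map is $C^1$ there, and its linearization is (4) with $w=0$. Every state in $\prod_uZ_u$ can be produced by inputs in round $0$, and it then tends to zero by Lemma 3(a). Thus the Jacobian has spectral radius less than one, which proves local exponential stability.

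**Step 1: the initial profile.** Put $\kappa(n)=a(\sigma_{\lfloor n/T\rfloor},n)$ and $n_*=(m+1)T$. Run the linear system (4) for $0\le n<n_*$, with input $w_b(n)=34\kappa(n)\Pi_be_1$ and no other input. Round each $X_u(n_*-1)$, within $Z_u$, to a vector of multiples of $\Lambda^{-9}$. The rounding amounts to additional inputs of size $O(K\Lambda^{-8})\le\Lambda^{-6}$ in the last round.

Take $\bar x+\varepsilon X(n_*-1)$ as the initial profile. From round $n_*$ on, let $X$ and $Y$ follow the true best responses.

**Step 2: the true trajectory solves (4) with bounded inputs.** We claim that at every step
$$w_u(n)=\bar x_{u,1}\kappa_u(n)\Pi_ue_1+\delta_u(n),\qquad |\kappa_u(n)|\le1,\quad |\delta_u(n)|\le\Lambda^{-6},\tag{6}$$
and that for $n\ge n_*$
$$\kappa_u(n)=h(Y_{u,1}(n)),\qquad |\delta_u(n)|\le\Lambda^{-13}|Y_u(n)|.\tag{7}$$
For $n<n_*$, (6) holds with $\kappa_b=\kappa$ and all other $\kappa_u=0$. As long as (6) holds, Lemma 3(a) and (4) give
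$$|Y_u(n)|\le CJ^3(\Lambda+\Gamma_u)\le\Lambda^4,\qquad |X_u(n)|\le\Lambda^5.\tag{8}$$
In particular, the initial profile is feasible.

Suppose (6) holds at all steps before $(n,u)$, where $n\ge n_*$. The traffic of the other players then deviates from its equilibrium value by at most $\theta=2\varepsilon\Lambda^5$ on each link. Let $x$ be the best response of $u$ and $\mu$ its minimum marginal cost.

If $\mu\ge\mu_u$, then $x_j\ge\bar x_{u,j}-\theta$ for every $j$. Otherwise both the player's own flow and the load on $j$ would have decreased, making the marginal cost there smaller than $\mu_u$. Symmetrically, if $\mu<\mu_u$, then $x_j\le\bar x_{u,j}+\theta$ for every $j$. In both cases flow conservation gives $|x-\bar x_u|\le2\theta$. Hence $|X_u(n)|$ and $|Y_u(n)|$ are at most $6\Lambda^5$.

The positive entries of $\bar x_u$ exceed $1/\Lambda$, so they remain positive. For a small player, link 3 remains strictly more expensive than link 1. Hence the support is unchanged.

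By (3), and since $|h(y)|\le|y|$, the marginal cost on a used link $j$ is
$$\mu_u+\varepsilon\bigl[X_{u,j}+(D_uY_u)_j+\mathbf 1_{j=1}\bar x_{u,1}h(Y_{u,1})\bigr]+O\bigl(\varepsilon^2\Lambda(|X_u|+|Y_u|)|Y_u|\bigr).$$
These costs are equal, so $\Pi_u$ annihilates the vector they form. Dividing by $\varepsilon$ yields (4) with $|\delta_u|\le C\Lambda^{-14}|Y_u|$. This proves (6) and (7) at the step $(n,u)$, and hence the claim.

**Step 3: only the input of player $b$ matters.** Let $u\neq b$, and suppose that $\kappa_u(n)\ne0$ for some $n$. Then $|Y_{u,1}(n)|>\Delta/4$, so (8) forces $\Gamma_u\ge cJ^{17}$. Lemma 3(b) then gives $\|W_{vu}\|_1\le CJ^{18}$ for every $v$.

The terms $\delta_u$ contribute $O(J^3\Gamma\Lambda^{-6})=O(1)$ in total. Therefore, uniformly in time,
$$Y_v=W_{vb}*(34\kappa_b\Pi_be_1)+O(J^{19})\qquad\text{for every }v.\tag{9}$$
By Lemmas 3(c) and 4,
$$\Bigl|Y_{b,1}(n)-\sum_ig_0(i)\kappa_b(n-i)\Bigr|\le CJ^{19}\le\Delta/4.\tag{10}$$

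**Step 4: the players compute the recurrence.** We show by induction that $\kappa_b(n)=\kappa(n)$ for all $n$. This holds for $n<n_*$.

Let $n\ge n_*$. Since $g_0$ is supported on positive lags, the sum in (10) is the reading of the context formed by $n$ and the actual symbols $\sigma$. By (7), Lemma 5(b) and (2), we get $\kappa_b(n)=\kappa(n)$.

If $\sigma_{\lfloor n/T\rfloor}\ne0$, this context has nonzero output. Comparison with the all-zero context shows that its reading has modulus at least $\Delta$. The load of link 1 thus deviates by at least $\varepsilon\Delta/2\ge K^{-200}$. This proves (a).

**Step 5: convergence.** A zero of $\sigma$ at a position $j\ge1$ produces zeros at $j+m$ and $j+m+1$. A zero at position $0$ produces one at $m+1$. Since $m$ and $m+1$ are coprime, a single zero makes all sufficiently late symbols zero.

In that case $\kappa_b$ is eventually zero, and (9) gives $\limsup_n|Y_v(n)|<\Delta/4$ for every $v$. Thus all $\kappa_u$ are eventually zero. Put $y_\infty=\limsup_n\max_v|Y_v(n)|$. By (7) and Lemma 3(a),
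$$y_\infty\le CJ^3\Gamma\Lambda^{-13}y_\infty,$$
so $y_\infty=0$. By (4), every $X_u(n)$ tends to zero. This proves (b). □

### 4.2 Space-bounded machines

We prove Theorem 2, using the standard simulation of a Turing machine by a cellular automaton [14].

By padding, there is a deterministic one-tape machine that decides a PSPACE-complete language without leaving the cells $1,\dots,w$ that hold its input. After rejecting, it stays in its final configuration forever. Let $c_i(t)\in\Sigma_0$ describe cell $i$ at time $t$, including the state if the head is there. All cells outside $1,\dots,w$ hold a blank $\square$. Then
$$c_i(t+1)=f(c_{i-1}(t),c_i(t),c_{i+1}(t))$$
for a fixed function $f$ with $f(\square,\square,\square)=\square$.

Take $\Sigma=\{0\}\cup\Sigma_0\cup\Sigma_0^2$, with $(\square,\square)$ identified with $\square$. For $\alpha,\alpha',\alpha''\in\Sigma_0$ put
$$F(\alpha,\alpha')=(\alpha,\alpha'),\qquad F\bigl((\alpha,\alpha'),(\alpha',\alpha'')\bigr)=f(\alpha,\alpha',\alpha''),$$
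except that a value containing the accepting state is replaced by $0$. The two rules overlap only at $F(\square,\square)$, where they agree. All remaining values of $F$ are $0$.

Choose $k$ so that $m>w$, and take the seed $\sigma_i=c_i(0)$. By induction on the index, until the machine accepts,
$$\sigma_{t(2m+1)+i}=c_i(t)\quad(0\le i\le m),\qquad \sigma_{t(2m+1)+m+i}=(c_{i-1}(t),c_i(t))\quad(1\le i\le m).$$
At the ends of each row, the induction uses that cells $0$ and $m$ are blank. Hence a zero occurs if and only if the machine accepts. Theorem 1 completes the reduction. □

**Remark 1.** *The game depends on the input only through its length. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the basins of attraction of these equilibria therefore cannot be recognized by polynomial-size circuits, even after unlimited preprocessing of the game.*

**Remark 2.** *Apply Theorem 1 to a machine that runs a binary counter and then accepts. The resulting trajectories converge, but only after deviating by $K^{-200}$ in each of $2^{K^{c}}$ rounds, although all data are polynomially bounded.*

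## APPENDIX

## A. PROOF OF LEMMA 1

Take $r_j=\bar y_j+\bar\ell_j$ and $\pi_j=\bar\ell_j^{\,2}/r_j$. With the M/M/1 delay $1/(1-\rho)$, the latency at load $\bar y_j+v$ would be $\bar\ell_j^{\,2}/(\bar\ell_j-v)$. At $v=0$ this function has value $\bar\ell_j$, slope $1$ and second derivative $2/\bar\ell_j$. Its second derivative is at least $1/20$ for $|v|\le1/10$.

We add to it a $C^2$ piecewise cubic function $\psi_j$, supported in $[-1/10,1/10]$, with $\psi_j''\ge-1/40$. For link 1 we already have $2/\bar\ell_1=\beta_1$, and we take
$$\psi_1(v)=\varepsilon^2\int_0^{v/\varepsilon}h.$$

For $j=2,3$, let $\psi_j$ be even, with $\psi_j(0)=\psi_j'(0)=0$. Let $\psi_j''$ equal $\beta_j-2/\bar\ell_j>0$ on $[0,\Lambda^{-2}]$ and decrease linearly to zero on $[\Lambda^{-2},2\Lambda^{-2}]$. The integrals of $\psi_j''$ and $v\psi_j''$ over these intervals are $O(1/\Lambda)$. Cancel both integrals by adding to $\psi_j''$ multiples, of size $O(1/\Lambda)$, of two fixed tent functions with disjoint supports in $(1/20,1/10)$. Then $\psi_j$ has the required support, and $\psi_j,\psi_j'=O(1/\Lambda)$.

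Define
$$\phi(\rho)=\frac1{1-\rho}+\sum_{j=1}^3\frac{\psi_j(r_j\rho-\bar y_j)}{\pi_j}.$$
The $j$th term is supported where $1-\rho=(\bar\ell_j-v)/r_j$ with $|v|\le1/10$. We have $r_1>r_2>r_3$, and the $\bar\ell_j$ increase with gaps larger than $1/5$. So the three supports are disjoint subsets of $(0,1)$.

Hence $\phi$ is convex. It agrees with $1/(1-\rho)$ near both endpoints, so it satisfies Assumption 1. Taylor expansion gives (3). Finally, $r_j$ and $1/\pi_j$ are $O(J)$, so the added function has $C^1$ norm $O(J^2/\Lambda)$. □

## B. PROOF OF LEMMA 3

We need a scalar estimate.

**Lemma 6.** *Let $\alpha\ge1$, $n\ge2$, $n\alpha\ge2M$ and $n\alpha^2\ge6M^2$. Suppose that $z\in\mathbb D$ and $|e-1+\sigma z|\le M^2|z|^2$ for some real $\sigma$ with $|\sigma|\le M$. Then $|1-\chi_\alpha^ne|\ge c|z|$, with $c$ absolute.*

PROOF. Put $t=n\alpha\operatorname{Re}z+n\alpha^2|z|^2/2$. Then
$$|e|\le1+M\operatorname{Re}z+\tfrac32M^2|z|^2\le1+t/2.$$
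Bernoulli's inequality gives $|1+\alpha z|^n\ge1+t$. Thus $|1-\chi_\alpha^ne|\ge t/(2+2t)$.

This suffices if $n\alpha|z|$ exceeds a small absolute constant $c_0$, because then $t\ge c_0|z|/2$. Otherwise use
$$1-\chi_\alpha^ne=(n\alpha+\sigma)z+O(n^2\alpha^2|z|^2),\qquad n\alpha+\sigma\ge n\alpha/2.\qquad□$$

In generating functions, (4) reads $\hat Y_u=H_u(\hat Y_{u-1}-z\hat w_u)$ and $\hat Y_0=\zeta\hat Y_K$. With $\Phi=\Phi_{K1}$, this gives
$$\hat W_{vu}=-z\Phi_{vu}-\zeta z\,\Phi_{v1}(I-\zeta\Phi)^{-1}\Phi_{Ku}.\tag{11}$$
We claim that, for $z\in\mathbb D\setminus\{0\}$ and $w\in Z_u$ with $|w|\le1$,
$$\hat W_{vu}w=-z\Phi_{vu}w-\mathbf 1_{u=b}\,\frac{\zeta\,\eta(w)}{\Lambda}\,\Phi_{v1}\mathbf o+O(J\Lambda).\tag{12}$$

**The case $|z|\ge1/L$.** Here $|\chi_{15}^J|\le e^{-k}$, $|\chi_\Lambda|\le L/\Lambda$ and $|\chi_\Lambda^{n_3}|\le e^{-k}$. For every vector $w'$,
$$H_{\mathsf S}^Jw'=\eta(w')\mathbf o+O(e^{-k}|w'|),\qquad \eta(H_{\mathsf L}w')=\chi_\Lambda\,\eta(w').$$
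Consequently $\Phi_{Ku}=O(\Gamma e^{-k})$ whenever $u$ precedes block 4. This includes $\Phi$ itself. Since $\Gamma$ is polynomial in $k$, such terms contribute $O(1)$ to (11), and we may replace $(I-\zeta\Phi)^{-1}$ by $I$.

If $u$ is in block 5, then $\Phi_{Ku}w$ is a bounded multiple of $\mathbf d$. Moreover $\Phi_{v1}\mathbf d=O(1)$ for all $v$, because block 1 multiplies $\mathbf d$ by $\chi_{15}^J$.

If $u$ is in block 4, the second term of (11), applied to $w$, equals
$$-\zeta z\chi_\Lambda^{\,b-u+1}\eta(w)\Phi_{v1}\mathbf o+O(1).$$
Now $z\chi_\Lambda=(1-\chi_\Lambda)/\Lambda$, so $z\chi_\Lambda^{\,b-u+1}=\mathbf 1_{u=b}/\Lambda+O(L/\Lambda^2)$. As $L\Gamma/\Lambda^2=O(L\Lambda)$, (12) follows.

**The case $0<|z|\le1/L$.** All $\Phi_{vu}$ are bounded by Lemma 2. It is therefore enough to prove
$$\|z(I-\zeta\Phi)^{-1}\|\le CJ\Lambda.\tag{13}$$

Consider products $P_i=(I+zA^{(i)})^{-1}P_{i-1}$ with $P_0=I$. Suppose that all $P_i$ are bounded and that the $A^{(i)}$ are real with norm at most $\alpha$. Applying the identity $P_n=I-z\sum_iA^{(i)}P_i$ twice gives
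$$P_n=I+O(n\alpha|z|),\qquad P_n=I-z\sum_iA^{(i)}+O(n^2\alpha^2|z|^2).\tag{14}$$
Thus the $2\times2$ matrix $I-\zeta\Phi$ and its adjugate are $O(J\Lambda|z|)$. It remains to show that $|\det(I-\zeta\Phi)|\ge c|z|^2$.

Work in the basis $(\mathbf d,\mathbf s)$, and put
$$E=\zeta\operatorname{diag}(\chi_{35}^{n_3},1)\,H_{\mathsf M}^{n_1}G^\nu H_{\mathsf S}^{2J}.$$
A cyclic permutation of factors gives
$$\det(I-\zeta\Phi)=\det\bigl(I-\operatorname{diag}(1,\chi_\Lambda^{n_3})E\bigr).$$

We have $E_{11}=\chi_{15}^{2J}e$, where $e$ is $\zeta$ times a diagonal entry of a product of $O(N^2)$ factors covered by (14) with bounded $\alpha$. Since $J\gg N^4$, Lemma 6 applies with $M=CN^2$ and gives $|1-E_{11}|\ge c|z|$.

Write $I-E=zU$. By (14), $U=O(J)$ and $U=U^0+O(J^2|z|)$, with $U^0$ a real constant matrix. We have just shown that $|U_{11}|\ge c$, and letting $z\to0$ gives $|U^0_{11}|\ge c$. The determinant factors as $(1-E_{11})(1-\chi_\Lambda^{n_3}e_*)$, where
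$$e_*=1-z\frac{\det U}{U_{11}}=1-z\frac{\det U^0}{U^0_{11}}+O(J^4|z|^2).$$
Since $\Lambda\gg J^2$, Lemma 6 applies again, now with $M=CJ^2$. It gives $|1-\chi_\Lambda^{n_3}e_*|\ge c|z|$. This proves (13), and hence (12).

**Conclusion.** The entries of $\hat W_{vu}$ are rational of degree $O(J)$. By (12) they are bounded on $\mathbb D$, so they have no poles there. Parts (a) and (b) follow from (12), Lemma 2 and (1).

For (c), take $w=34\Pi_be_1$, so that $\eta(w)=17/3$. Since $H_{\mathsf S}\mathbf o=\mathbf o$, the first coordinate of $\Phi_{b1}\mathbf o$ is
$$\chi_{35}^{n_3}\xi(w')+\chi_\Lambda^{n_3}\eta(w'),\qquad w'=\chi_{14}^{n_1}V_1\mathbf p+\chi_{28}^{n_1}V_2\mathbf q.$$
The second summand is $O(1)$ in both cases above. As $\xi(\mathbf p)=-1/2$ and $\xi(\mathbf q)=-9/2$, the first summand contributes exactly $\hat g$ to (12). Applying (1) to the remainder proves (c). □

## C. PROOF OF LEMMA 4

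Define
$$\hat f_1=\frac{17\zeta}{6\Lambda}\chi_{35}^{N^2}V_1,\qquad \hat f_2=\frac{51\zeta}{2\Lambda}\chi_{35}^{N^2}V_2.$$
These do not depend on $n_1$ or $n_2$. We have $g=g_1+g_2$, where
$$\hat g_1=\chi_{14}^{n_1}\chi_{35}^{n_2}\hat f_1,\qquad \hat g_2=\chi_{28}^{n_1}\chi_{35}^{n_2}\hat f_2.$$
Note that $\chi_\alpha=1/(1+\alpha-\alpha\zeta)$ is the generating function of a geometric distribution with mean $\alpha$.

**Localization.** On the circles $|\zeta|=e^{\pm1/N}$, we have $|\chi_\alpha|\le\exp(\pm\alpha/N+O(N^{-2}))$ for $\alpha\le35$. Hence $G$ is bounded there, and $|V_i|\le C^{\nu}=k^{O(1)}$. Cauchy's inequality gives
$$|f_i(t)|\le k^{O(1)}e^{-|t-35N^2|/N}.$$
The same bound holds for $g_i$, with centre $35N^2+14i\,n_1+35n_2$. Since $L=kN$, each of these four sequences has total absolute value at most $1/2$ at distance more than $L$ from its centre.

**Size.** At $z_0$ we have $|\chi_{35}|^{N^2}\ge c$, so Lemma 2 gives $\|f_i\|_1\ge c\Lambda^2$. Let $t_i$ maximize $|f_i(t)|$ over $|t-35N^2|\le L$. Then $|f_i(t_i)|\ge c\Lambda^2/L$.

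On the unit circle, $|\hat f_i|\le C\Lambda^2(1+|z|^2)^{-N^2/2}$. Fourier inversion gives $|g(t)|\le C\Lambda^2$ and
$$|f_i(t)-f_i(t-1)|\le C\Lambda^2/N^2\qquad\text{for all }t.\tag{15}$$

**Alignment.** Put
$$n_1=\Bigl\lfloor\frac{T+t_1-t_2}{14}\Bigr\rfloor,\qquad m=\Bigl\lceil\frac{t_1+14n_1}{T}\Bigr\rceil,\qquad n_2=\Bigl\lfloor\frac{mT-t_1-14n_1}{35}\Bigr\rfloor.$$
Then $0\le n_1,n_2\le L$ and $k^3\le m=O(k^3)$. For $i=1,2$,
$$t_i+14i\,n_1+35n_2=(m+i-1)T+O(1).$$
The centre of $g_i$ is thus within $L+O(1)$ of $(m+i-1)T$. This proves the bound outside the windows.

Finally, $g_i(t)=\mathbb E f_i(t-S_i)$, where $S_i$ is a sum of independent geometric variables, with mean $14i\,n_1+35n_2$ and variance $O(L)$. By (15),
$$|g_i((m+i-1)T)-f_i(t_i)|\le C\Lambda^2\sqrt L/N^2=C\Lambda^2k^{-11/2}=o(\Lambda^2/L).$$
The other echo contributes at most $1/2$ at that time. This proves the lower bounds.

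All coefficients used have index $O(N^2)$, and they can be computed in polynomial time in exact rational arithmetic. □

## D. PROOF OF LEMMA 5

**Distinct outputs give distinct linear forms.** Let $g_*$ be the smaller of $|g(mT)|$ and $|g((m+1)T)|$, and put $\delta=g_*/(3L+1)$. Let $\mathbf c=(n,\tau)$ have nonzero output, and let $\mathbf c'=(n',\tau')$ have a different output. We claim that some coefficient of $R_{\mathbf c}-R_{\mathbf c'}$ has modulus at least $\delta$. Suppose not.

For $mT\le i\le(m+1)T$, the symbol of $\mathbf c$ at time $n-i$ is $\tau_{j-m}$ or $\tau_{j-m-1}$. Both are nonzero, because the output is nonzero. Denote the corresponding amplitude variable by $a_i$. The two windows lie in an interval shorter than $3T$, so the coefficient of $a_i$ in $R_{\mathbf c}$ is $g_0(i)$.

The variables $a_{mT}$ and $a_{(m+1)T}$ must also occur in $R_{\mathbf c'}$. With $d=n'-n$, both $mT+d$ and $(m+1)T+d$ therefore lie in the windows modulo $3T$. As $6L<T$, this forces $d\in[-3L,3L]$ modulo $3T$. Shift $\mathbf c'$ so that $|d|\le3L$.

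The occurrence of these two variables now also gives $\tau'_{j-m}=\tau_{j-m}$ and $\tau'_{j-m-1}=\tau_{j-m-1}$. Hence
$$|g_0(i)-g_0(i+d)|<\delta\qquad\text{for }mT\le i\le(m+1)T.$$

If $d=0$, the two outputs are equal, a contradiction. If $d>0$, start at $mT$ and move in steps of $d$. After at most $3L+1$ steps we reach the gap between the windows, where $g_0=0$. Then $|g(mT)|<(3L+1)\delta=g_*$, a contradiction. If $d<0$, argue in the same way from $(m+1)T$. The claim is proved.

**Choice of the amplitudes.** We use the sign argument from Bang's plank theorem [3]. Let $u_1,\dots,u_Q$, with $Q=O(L^2)$, be the coefficient vectors of these differences, scaled to maximum norm one. If there are none, take all amplitudes zero.

Start from any vector $a=\sum_is_iu_i$ with signs $s_i=\pm1$. While $s_i\langle a,u_i\rangle<1/2$ for some $i$, flip $s_i$. Each flip increases $\|a\|_2^2$ by at least $2$, and $\|a\|_2^2=O(LQ^2)$. So the process stops in polynomial time.

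For the amplitudes $a/Q\in[-1,1]$, each difference then has modulus at least
$$\delta/(2Q)\ge c\Lambda^2/L^4\ge2\Delta.$$
Round the amplitudes to multiples of $\Lambda^{-3}$. This changes each reading by at most $1$, which proves (a).

**The ripple.** Around each reading take the interval of radius $\Delta/4$, rounded outward to integer endpoints. On it, set $h$ equal to the amplitude of the output. By (a), intervals carrying different values are at least $\Delta/3$ apart.

Join consecutive components of their union by a constant or by two parabolic arcs, and return to zero at both ends in the same way. This gives a $C^1$ function with $|h|\le1$ and $|h'|=O(1/\Delta)$, supported in $[-\Lambda^3,\Lambda^3]$. It vanishes on $[-\Delta/4,\Delta/4]$, because the all-zero context has reading $0$ and zero output.

Finally, cancel $\int_{-\infty}^0h$ and $\int_0^\infty h$ by two piecewise quadratic bumps of height $O(1/\Lambda)$, supported in $\pm[\Lambda^4/2,\Lambda^4]$. The result is a ripple satisfying (b). Its breakpoints and coefficients, and those of its primitive, have polynomially bounded numerators and denominators. □
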